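# Recovering ages from potentials in noisy integrate-and-fire models: a sharp limit to the inverse transform

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dumont, Henry and Tarniceriu transformed the age distribution of a neuronal population into its distribution of membrane potentials, and asked for an inverse. We determine how far an inverse can go for uncoupled integrate-and-fire neurons with constant input and noise, assuming a reflecting floor or a drift that tends to $+\infty$ at $-\infty$. The transform is one-to-one exactly when the mean time to spike is an unbounded function of the initial potential. The leaky model on the half-line meets this condition, while the quadratic model and every model with a floor fail it. When it fails, we construct a sequence of perfectly synchronous cohorts whose potentials have exactly the stationary density. Among all populations with this density, the least possible maximal age lies between $2\tau-Cw$ and $2\tau-cw$. Here $\tau=\sum\lambda_k^{-1}$, $w^3=\sum\lambda_k^{-3}$, the $\lambda_k$ are the decay rates in the survivor function, and $c,C>0$ are absolute constants. For all but countably many resets, $\tau$ is the supremum of the mean time to spike.

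## 1 Introduction

A noisy neuron can be described by its membrane potential or by its *age*, the time since its last spike. The first choice leads to the noisy leaky integrate-and-fire (NLIF) model and a Fokker–Planck (FP) equation. The second leads to the escape-rate model and an age-structured (AS) system. Approximate passages between the two are studied in [4, 5].

An exact passage was given by Dumont, Henry and Tarniceriu [1]. Their integral transform $F$ sends AS solutions to FP solutions. They named the existence of an inverse as their main open problem, and proposed Bayes' rule at equilibrium as an approximate one. In [2] they recovered the age density at time $t$ from the past of the FP solution, for the ages $a<t$. For the older neurons they obtained only the total mass. Time-dependent inputs are treated in [3].

In this paper, we ask how far the restriction $a<t$ can be relaxed. The answer depends on the supremum $\tau_*$ of the mean time to spike. If $\tau_*=\infty$, as for the NLIF model on the half-line, then $F$ is one-to-one. A reflecting floor at any depth destroys this property, and so does a leak of order $|v|^{1+\varepsilon}$.

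Our main result concerns the case $\tau_*<\infty$. We construct a population of synchronous cohorts, all younger than $2\tau_*$, whose potentials have exactly the density of the asynchronous state. A matching lower bound shows that the factor $2$ is optimal and gives the order of the next term. For a generic reset, the same age $2\tau_*$ separates the local averages of the past firing rate that can be recovered from those that cannot, on time scales large compared with an explicit width.

The closest mathematical work belongs to control theory. The use of Müntz's condition for parabolic moment problems is classical [6], and our criterion for invertibility is a short application of it. Lohéac, Trélat and Zuazua [7] showed that steering the heat equation by nonnegative controls takes a positive minimal time. Lohéac [8] showed that, in one dimension, this time is attained by a countable sum of impulses. Our cohorts are an analogue of these impulses. Our contribution is the two-term estimate of the minimal time, with constants independent of the model, for which we know no precedent. Its proof uses generalized Gaussian quadrature [9] and Blaschke products, a standard tool for Müntz systems [10].

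The text is organized as follows. Sections 2–4 present the models and reduce $F$ to a moment problem. Section 5 gives the criterion for invertibility, and Section 6 the example and the lower bound. Section 7 identifies the recoverable ages, and Section 8 treats deep floors and weak noise. Table 1 collects the notation.

| Notation | Interpretation |
|---|---|
| $b(v)$, $\sigma$ | Drift and noise intensity |
| $v_-$, $v_r$, $1$ | Lowest potential, reset and threshold |
| $q(a,v)$ | Density of the potential before the next spike |
| $Q(a)$, $S(a)$ | Survivor function and hazard |
| $p$, $n$ | Distributions of potentials and of ages |
| $N=n/Q$ | Firing history |
| $\lambda_k$ | Decay rates present in $Q$ |
| $\tau_*$ | Supremum of the mean time to spike |

*Table 1. Main notation.*

## 2 The noisy integrate-and-fire model

Between spikes, the potential obeys
$$dv=b(v)\,dt+\sigma\,dW,\qquad \sigma>0.$$
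On reaching $1$, it is reset to $v_r$, where $v_-<v_r<1$. Throughout, we assume one of the following:

- $v_-$ is a finite reflecting floor, and $b$ is smooth on $[v_-,1]$;
- $v_-=-\infty$, $b$ is smooth on $(-\infty,1]$, and $b(v)\to+\infty$ as $v\to-\infty$.

The NLIF model of [1] has $b(v)=\mu-v$ and $v_-=-\infty$. The quadratic model has $b(v)=\mu+v^2$.

## 3 The population density functions (Fokker–Planck and age-structure formalisms)

The density of potentials satisfies
$$\partial_tp+\partial_v(bp)-\frac{\sigma^2}{2}\partial_v^2p=r(t)\,\delta(v-v_r),\qquad p(t,1)=0.\tag{1}$$
The flux vanishes at $v_-$, and the firing rate $r(t)$ is the flux at $1$.

Let $q(a,v)$ solve the same equation without the source, with $q(0,\cdot)=\delta_{v_r}$. The survivor function is $Q(a)=\int q(a,v)\,dv$, and the hazard is $S=-Q'/Q$. The AS system reads
$$\partial_tn+\partial_an+S(a)n=0,\qquad n(t,0)=\int_0^\infty S(a)n(t,a)\,da.\tag{2}$$

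For a finite signed measure $n$ on $[0,\infty)$, the transform of [1] is
$$Fn=\int q(a,\cdot)\,N(da),\qquad N=\frac nQ.\tag{3}$$
It preserves mass, and it makes sense for every drift. We call $N$ the *firing history*, because a solution of (2) has $N(t,a)=n(t-a,0)$ for $a<t$.

The stationary states are
$$n_\infty=r_\infty Q,\qquad p_\infty=Fn_\infty,\qquad r_\infty^{-1}=\int_0^\infty Q(a)\,da.$$
Thus the stationary history is the constant $r_\infty$.

## 4 The survivor function and the longest first passage time

Put
$$m(v)=\exp\Big(\frac2{\sigma^2}\int_1^vb\Big),\qquad \gamma(v)=\frac2{\sigma^2}\int_v^1\frac{dy}{m(y)}.$$
The function $m$ is integrable. Let $\|\cdot\|$ be the norm of $L^2(m)$, and let
$$\mathcal V=\{\varphi:\ \varphi,\varphi'\in L^2(m),\ \varphi(1)=0\}.$$
The form $\frac{\sigma^2}2\|\varphi'\|^2$ on $\mathcal V$ defines the self-adjoint operator $\mathcal H=-\frac{\sigma^2}2\partial_v^2-b\,\partial_v$, and
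$$\int\varphi(v)q(a,v)\,dv=(e^{-a\mathcal H}\varphi)(v_r).$$

Integration by parts gives
$$\int b\,\varphi^2m\,dv\le\sigma^2\|\varphi\|\,\|\varphi'\|,\qquad\varphi\in\mathcal V.\tag{4}$$
Under our assumptions, $\mathcal V$ is therefore compactly embedded in $L^2(m)$. So the spectrum of $\mathcal H$ consists of simple positive eigenvalues.

Let $\lambda_1<\lambda_2<\cdots$ be those eigenvalues whose eigenfunctions $\phi_k$ do not vanish at $v_r$. There are infinitely many, since evaluation at $v_r$ is not continuous on $L^2(m)$. Every eigenfunction has a nonzero derivative at $1$, hence a nonzero integral against $m$. The $\lambda_k$ are thus exactly the rates in the eigenfunction expansion of $Q$. The lowest eigenvalue is among them, and $e^{\lambda_1a}Q(a)$ lies between two positive constants. We set
$$\tau=\sum_k\frac1{\lambda_k},\qquad w=\Big(\sum_k\frac1{\lambda_k^3}\Big)^{1/3}.$$
We call the reset *generic* if no eigenfunction vanishes at $v_r$. For given $b$, $\sigma$ and $v_-$, this excludes countably many resets. The same exceptional set appears in [12].

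The Green function of $\mathcal H$ with respect to $m$ is $\gamma(\max(v,y))$. The mean time to spike from $v$ is $\int\gamma(\max(v,y))m(y)\,dy$, so its supremum is
$$\tau_*=\int_{v_-}^1\gamma\,m\,dv.$$

Parseval's identity in $\mathcal V$ gives $\gamma(v)=\sum\phi(v)^2/\lambda$, where the sum runs over all eigenpairs normalized in $L^2(m)$. Hence $\tau_*$ is the sum of the reciprocals of all eigenvalues, a known identity (see [13]).

An eigenvalue missing from the list $(\lambda_k)$ is a Dirichlet eigenvalue on $(v_r,1)$. By the min-max principle and the same identity with a floor at $v_r$, the reciprocals of these eigenvalues sum to at most $\int_{v_r}^1\gamma m$. Therefore
$$\tau_*-\int_{v_r}^1\gamma\,m\,dv\le\tau\le\tau_*,\qquad\text{and }\tau=\tau_*\text{ for a generic reset.}\tag{5}$$

To estimate $\tau_*$, write it as $\int_{v_-}^1\kappa$, where
$$\kappa(v)=\frac{2}{\sigma^2m(v)}\int_{v_-}^vm,\qquad\frac{\sigma^2}2\kappa'+b\kappa=1.$$
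Suppose that $b\ge b_0>0$ on $(v_-,v_0]$, and that $1/b$ has total variation $B<\infty$ there. Then $0\le\kappa\le1/b_0$ on this interval. Dividing the equation for $\kappa$ by $b$ and integrating by parts gives
$$\Big|\int_v^{v_0}\Big(\kappa-\frac1b\Big)\Big|\le\frac{\sigma^2}{2b_0}\Big(\frac1{b_0}+B\Big),\qquad v_-<v<v_0.\tag{6}$$

**Lemma 1.** *A finite signed measure $n$ satisfies $Fn=0$ if and only if $\int e^{-\lambda_ka}N(da)=0$ for all $k$. In particular, $Fn=p_\infty$ if and only if*
$$\int e^{-\lambda_ka}\,N(da)=\frac{r_\infty}{\lambda_k}\qquad\text{for all }k.\tag{7}$$

*Proof.* Evaluation at $v_r$ is continuous on $\mathcal V$. So, with constants depending on the model,
$$\int|\varphi|\,q(a,v)\,dv\le C_1e^{-\lambda_1a}\|\varphi'\|\le C_2Q(a)\|\varphi'\|.$$
Hence $\varphi\mapsto\int\varphi\,d(Fn)$ is a continuous functional on $\mathcal V$, and it determines $Fn$. On an eigenfunction with eigenvalue $\lambda$, its value is
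$$\int\phi\,d(Fn)=\phi(v_r)\int e^{-\lambda a}N(da).\tag{8}$$
The eigenfunctions span a dense subspace of $\mathcal V$, which proves the claim. ∎

## 5 Existence of an inverse transform

**Proposition 1.** *The transform $F$ is one-to-one on probability measures if and only if $\tau_*=\infty$. This never happens with a floor. If $v_-=-\infty$ and $b$ is monotone near $-\infty$, it happens exactly when $\int_{-\infty}dv/b(v)$ diverges.*

*Remark 1.* For the NLIF model the integral diverges, but only logarithmically. It converges for the quadratic model, and already for a monotone leak of order $|v|\log^2|v|$.

*Proof.* Let $\tau_*=\infty$, and let $n$ be a finite signed measure with $Fn=0$. The function $\int e^{-sa}N(da)$ is bounded and analytic for $\operatorname{Re}s>\lambda_1$. It vanishes at the $\lambda_k$ by Lemma 1, and $\sum1/\lambda_k=\infty$ by (5). By Blaschke's condition it vanishes identically, so $n=0$.

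If $\tau_*<\infty$, Proposition 2 below gives a second probability measure with transform $p_\infty$. With a floor, $\tau_*$ is the integral of a bounded function over a bounded interval. The last assertion follows from (6). ∎

## 6 Synchronous cohorts with stationary potentials

We now come to the main result. Define
$$a^*=\inf\{A:\ Fn=p_\infty\text{ for some probability measure }n\text{ on }[0,A]\}.$$
By Proposition 1, $a^*=\infty$ when $\tau_*=\infty$.

**Proposition 2.** *There are absolute constants $c,C>0$ such that the following holds whenever $\tau_*<\infty$.*

*(i) There are ages $a_1>a_2>\cdots>0$ and masses $\alpha_j>0$, with $\sum\alpha_j=1$, such that*
$$F\Big(\sum_j\alpha_j\delta_{a_j}\Big)=p_\infty,\qquad a_1\le2\tau-cw,\qquad a_j\le2\sum_{k\ge2j-1}\frac1{\lambda_k}.$$

*(ii) If a probability measure $n$ on $[0,A]$ satisfies $Fn=p_\infty$, then $A\ge2\tau-Cw$.*

*Consequently,*
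$$2\tau-Cw\le a^*\le2\tau-cw.\tag{9}$$

*Remark 2.* The example also yields smooth solutions of (2). Extend its history to negative ages by the density $r_\infty$. Its translate by $t\ge0$, restricted to $[0,\infty)$, still satisfies (7), because
$$r_\infty\frac{1-e^{-\lambda_kt}}{\lambda_k}+e^{-\lambda_kt}\frac{r_\infty}{\lambda_k}=\frac{r_\infty}{\lambda_k}.$$
Average these translates against a smooth probability density supported in $(0,cw)$. This gives a smooth $N_0\ge0$ that vanishes beyond $2\tau$.

The function $n(t,a)=Q(a)N_0(a-t)$ solves the transport equation in (2), and $Fn(t,\cdot)=p_\infty$ for all $t\ge0$. Its mass is therefore constant, which gives the boundary condition. It vanishes for $a>t+2\tau$, where $n_\infty$ is positive. So no formula recovers the full age density, even if it is nonlinear, depends on time, and uses the entire FP solution.

*Remark 3.* Closeness to equilibrium does not help. The population $(1-\varepsilon)n_\infty+\varepsilon n(t,\cdot)$ has transform $p_\infty$. The equilibrium Bayes formula of [1] returns $n_\infty$ and misses the whole deviation.

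*Remark 4.* By (3), $a^*$ is also the minimal time in which a nonnegative source at $v_r$ can steer the absorbed diffusion from zero to the steady state $p_\infty$. This is a problem of the type studied in [7, 8].

Before the proof, we establish two lemmas. The first bounds the mean of a nonnegative exponential sum. Without the term $cw'$, it is a form of Bernstein's inequality for rational functions [10].

**Lemma 2.** *Let $\Lambda$ be a finite set of positive numbers, and put $\tau'=\sum_\Lambda\lambda^{-1}$ and $w'=(\sum_\Lambda\lambda^{-3})^{1/3}$. If a probability density $\ell$ on $(0,\infty)$ is a linear combination of the $e^{-\lambda a}$, $\lambda\in\Lambda$, then*
$$\int_0^\infty a\,\ell(a)\,da\le2\tau'-cw',\qquad c=288^{-2}.$$

*Proof.* Rescale time so that $w'=1$. Then every $\lambda\in\Lambda$ is at least $1$. Put $\delta=2\tau'-\int a\ell$. Let $\hat\ell$ be the Laplace transform of $\ell$, which is rational, and define
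$$\psi(s)=\hat\ell(-s)\prod_{\lambda\in\Lambda}\frac{\lambda-s}{\lambda+s}.$$
The product cancels the poles of $\hat\ell(-s)$. So $\psi$ is analytic for $\operatorname{Re}s\ge0$, vanishes at infinity, and has modulus at most $1$ on the imaginary axis. Thus $|\psi|\le1$ in the half-plane. Also $\psi(0)=1$ and $\psi'(0)=-\delta$.

By Harnack's inequality for $1-\operatorname{Re}\psi$, the quotient $(1-\psi(s))/s$ is nonincreasing for $s>0$. Hence
$$1-\delta s\le\psi(s)\le1,\qquad s>0.\tag{10}$$
Since $\psi$ vanishes at infinity, $\delta>0$. We may assume that $\delta\le1/4$.

Let $X$ have density $\ell$, and put $Y=X-2\tau'$, so that $\mathbb EY=-\delta$. For $0<s\le1/2$,
$$\mathbb Ee^{sY}=\psi(s)e^{u(s)},\qquad u(s)=2\sum_\Lambda\Big(\operatorname{artanh}\frac s\lambda-\frac s\lambda\Big).$$
The power series gives $\frac23s^3\le u(s)\le\frac89s^3$, and so $\frac23s^3\le e^{u(s)}-1\le s^3$. Consider
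$$G(s)=\frac{\mathbb E(e^{sY}-1-sY)}{s^2}=\mathbb E\int_0^1(1-y)Y^2e^{ysY}\,dy.$$
The first expression and (10) give
$$\frac s3\le G(s)\le s+\frac\delta s,\qquad0<s\le\frac12.$$
The second expression shows that $G$ is log-convex. The midpoint of $\sqrt\delta$ and $1/2$ is at least $1/4$, so
$$\frac1{144}\le G(\sqrt\delta)\,G(1/2)\le2\sqrt\delta.$$
This gives $\delta\ge288^{-2}$. ∎

The second lemma says that the same product acts on slowly varying functions as a pure delay. Put $\tau_K=\sum_{k\le K}1/\lambda_k$. Let $\theta_K$ be the finite signed measure on $[0,\infty)$ with Laplace transform
$$\prod_{k\le K}\frac{\lambda_k-s}{\lambda_k+s}.$$
It is the sum of $(-1)^K\delta_0$ and a density that is a combination of the $e^{-\lambda_kt}$, $k\le K$. For bounded continuous $f$, define
$$U_Kf(a)=\int f(a+2\tau_K-t)\,\theta_K(dt).$$
Two properties follow directly.

- **(A)** If $f=0$ on $[2\tau_K,\infty)$, then on $[0,\infty)$ the function $U_Kf$ is a combination of the $e^{-\lambda_ka}$, $k\le K$. Indeed, only $t>a$ contributes to the integral.
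- **(B)** If $f=0$ on $(-\infty,2\tau_K]$, then $\int_0^\infty e^{-\lambda_ka}U_Kf(a)\,da=0$ for $k\le K$, by the convolution theorem.

**Lemma 3.** *Let $g$ be smooth, bounded and integrable on $\mathbb R$, with $(1+x^2)g^{(j)}$ integrable for every $j\ge3$. For $a_0\in\mathbb R$ and $L\ge w$, put $x=(a-a_0)/L$ and $f(a)=g(x)$. Then*
$$|U_Kf(a)-f(a)|\le\frac{C_g\,(w/L)^3}{1+x^2},$$
*where $C_g$ depends only on $g$.*

*Proof.* Put $\varepsilon=(w/L)^3\le1$ and $t_k=1/(L\lambda_k)$, so that $\sum t_k^3=\varepsilon$. In the variable $x$, the operator $U_K$ is the Fourier multiplier $e^{i\zeta(\xi)}$, where
$$\zeta(\xi)=2\sum_{k\le K}\big(t_k\xi-\arctan(t_k\xi)\big)=\xi^3Z(\xi).$$
The function $(y-\arctan y)/y^3$ is smooth and bounded, with bounded derivatives, and $t_k\le1$. So $Z$, $Z'$ and $Z''$ are $O(\varepsilon)$. Write
$$e^{i\zeta}-1=\xi^3M(\xi),\qquad M=iZ\int_0^1e^{iy\zeta}\,dy.$$
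Then $M$, $M'$ and $M''$ are $O(\varepsilon(1+|\xi|)^6)$, with absolute constants.

Up to a constant factor, the Fourier transform of $U_Kf-f$ is $M$ times the Fourier transform of $g'''$. The latter decreases rapidly, together with its first two derivatives. So the product and its second derivative have $L^1$ norms at most $C_g\varepsilon$. Fourier inversion gives the result. ∎

*Proof of Proposition 2.*

*Step 1: finitely many cohorts.* We use the existence of generalized Gaussian quadratures [9, Chap. II]. If $2J$ continuous functions form a Chebyshev system on $[0,1]$, then their integrals against any finite positive measure with infinite support are reproduced by $J$ interior nodes with positive weights.

Apply this to the functions $x^{\lambda_k-\lambda_1}$, $k\le2J$, and the measure $x^{\lambda_1-1}dx$, and put $x=e^{-a}$. We obtain nodes $a_1>\cdots>a_J>0$ and weights $\beta_j>0$, depending on $J$, such that the functional
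$$\mathcal E(f)=\int_0^\infty f(a)\,da-\sum_{j=1}^J\beta_jf(a_j)$$
vanishes on $e^{-\lambda_ka}$ for $k\le2J$.

*Step 2: the sign of the quadrature error.* We use two classical counts of real zeros, with multiplicity [11, Part V]. A nonzero sum $\sum P_i(s)e^{c_is}$, with real polynomials $P_i$ and distinct real $c_i$, has at most $\sum(\deg P_i+1)-1$ zeros. When the $P_i$ are constants and the $c_i$ are ordered, it has at most as many zeros as these constants have sign changes (Descartes' rule).

By the first count, the function
$$\Psi(s)=s\,\mathcal E(e^{-sa})=1-s\sum_j\beta_je^{-sa_j}$$
has at most $2J$ zeros. They are therefore $\lambda_1,\dots,\lambda_{2J}$, and all are simple. Since $\Psi(0)=1$, the sign of $\Psi'(\lambda_k)$ is $(-1)^k$. Differentiating in $s$ gives $\mathcal E(ae^{-\lambda_ka})=-\Psi'(\lambda_k)/\lambda_k$, and hence
$$(-1)^{k-1}\,\mathcal E(ae^{-\lambda_ka})>0,\qquad k\le2J.\tag{11}$$

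*Step 3: location of the nodes.* Fix $j\le J$. Choose a nonzero real sum
$$\ell(a)=\sum_{k=2j-1}^{2J-1}c_ke^{-\lambda_ka}$$
that vanishes with its derivative at $a_{j+1},\dots,a_J$. This is possible because there are $2(J-j)$ conditions on $2(J-j)+1$ coefficients.

By Descartes' rule, these zeros are exactly double, there are no others, and the $c_k$ alternate strictly in sign. We may therefore normalize $\ell$ to be a probability density. Its slowest term then has a positive coefficient, so $(-1)^{k-1}c_k>0$.

By (11), $\mathcal E(a\ell)>0$, while $\mathcal E(\ell)=0$. Thus
$$\int_0^\infty(a-a_j)\ell(a)\,da>\sum_{i<j}\beta_i(a_i-a_j)\ell(a_i)\ge0.$$
So $a_j$ is smaller than the mean of $\ell$, and Lemma 2 gives
$$a_j\le2\sum_{k=2j-1}^{2J-1}\frac1{\lambda_k}-c\Big(\sum_{k=2j-1}^{2J-1}\frac1{\lambda_k^3}\Big)^{1/3}.\tag{12}$$

*Step 4: the limit $J\to\infty$.* The measures $r_\infty\sum_j\beta_j\delta_{a_j}$ are supported in $[0,2\tau]$ and have mass at most $r_\infty e^{2\tau\lambda_1}/\lambda_1$. Along a subsequence they converge weakly to a measure $N$, and the $j$-th node converges for every $j$. The limit satisfies (7). So $n=QN$ has transform $p_\infty$ and mass one.

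By (12), the $j$-th node tends to zero as $j\to\infty$, uniformly in $J$. Hence $N$ is carried by the limiting nodes and the point $0$. By (7), $N(\{0\})\le r_\infty/\lambda_k$ for all $k$, so there is no atom at $0$. There are infinitely many atoms, since otherwise the left side of (7) would decay exponentially in $\lambda_k$.

Discarding repeated nodes and nodes of zero mass can only decrease the $j$-th age. Passing to the limit in (12) proves (i).

*Step 5: the lower bound.* Fix, once and for all, a smooth real function $g$ with
$$g(x)=x^{-2}\ \ (x\le-1),\qquad g(x)=0\ \ (x\ge0),\qquad\int_{\mathbb R}g=-1.$$
Choose an absolute constant $C\ge1$ such that $\eta=C_gC^{-3}<1/\pi$, and put $L=Cw$.

Suppose that a probability measure $n$ on $[0,A]$ has $Fn=p_\infty$, with $A<2\tau-L$. Take $K$ so large that $A\le2\tau_K-L$. Apply Lemma 3 with $a_0=2\tau_K$, and put $P=U_Kf$. By (A) and (7),
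$$\int P\,dN=r_\infty\int_0^\infty P(a)\,da.\tag{13}$$

On $[0,A]$ we have $x\le-1$, so $P\ge x^{-2}-\eta/(1+x^2)>0$. The left side of (13) is therefore positive. On the other hand, $f>0$ for $a<0$, so
$$\int_0^\infty P(a)\,da\le L\Big(\int_{\mathbb R}g+\pi\eta\Big)<0.$$
This contradiction proves (ii). ∎

## 7 The ages that can be recovered

The age $2\tau$ also matters away from equilibrium. Consider averages of the firing history over windows much longer than $w$. Before $2\tau$, a time-independent kernel recovers them with small error. After $2\tau$, they can be altered without changing the potentials.

**Proposition 3.** *Assume $\tau_*<\infty$. Let $g$ be smooth, real and supported in $[-1,1]$, let $L\ge w$, and put $f(a)=g((a-a_0)/L)$.*

*(i) If $a_0+L<2\tau$, there is a finite combination $\Phi$ of eigenfunctions such that every age density with bounded history satisfies*
$$\Big|\frac1L\int_0^\infty f(a)N(a)\,da-\int\Phi(v)\,Fn(v)\,dv\Big|\le\pi C_g\Big(\frac wL\Big)^3\|N\|_\infty.$$

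*(ii) If $a_0-L\ge2\tau$, there is a bounded function $h$ on $(0,\infty)$ such that*
$$F(Qh)=0,\qquad\|h-f\|_\infty\le C_g\Big(\frac wL\Big)^3.$$

*Remark 5.* In (ii), the functions $n_\infty\pm\varepsilon Qh$ are probability densities as long as $\varepsilon\|h\|_\infty\le r_\infty$. The undetected change in the past firing rate can thus be as large as the stationary rate itself.

*Proof.* For (i), take $K$ with $a_0+L\le2\tau_K$. By (A), $U_Kf=\sum_{k\le K}c_ke^{-\lambda_ka}$ on $[0,\infty)$. Put
$$\Phi=\frac1L\sum_{k\le K}\frac{c_k}{\phi_k(v_r)}\,\phi_k.$$
By (8), $\int\Phi\,Fn\,dv=L^{-1}\int_0^\infty(U_Kf)N\,da$. Lemma 3 gives the estimate.

For (ii), Lemma 3 shows that every $U_Kf$ is within $C_g(w/L)^3$ of $f$. Let $h$ be a weak-star limit point of this sequence in $L^\infty(0,\infty)$. By (B), $h$ is orthogonal to every $e^{-\lambda_ka}$. Lemma 1 gives $F(Qh)=0$. ∎

## 8 Asymptotic behavior

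We evaluate (9) in two regimes where $w$ is small compared with $\tau$.

**Proposition 4.** *(i) For $b(v)=\mu-v$ with a floor at $-R$, and any fixed $\mu$, $\sigma$, $v_r$,*
$$a^*=2\log R+O(1)\qquad\text{as }R\to\infty.$$

*(ii) Fix $v_-$, $v_r$ and a drift $b\ge b_0>0$, monotone near $-\infty$ if there is no floor. Assume that $T_0=\int_{v_-}^1dv/b(v)$ is finite. There are $c_1,c_2>0$ such that, for all sufficiently small $\sigma$ for which the reset is generic,*
$$c_1\sigma^{4/3}\le2T_0-a^*\le c_2\sigma^{4/3}.$$

*Remark 6.* In both regimes $a^*/\tau_*\to2$. So the factor $2$ in the general bound $a^*<2\tau_*$ cannot be lowered. Part (ii) covers the quadratic model with $\mu>0$, and the leaky model with a floor and $\mu>1$. Its limit $2T_0$ is twice the noiseless travel time from the lowest potential to the threshold, whatever the reset.

*Proof.* For (i), apply (6) with $v_0=\min(\mu-1,v_r)$ and $b_0=1$. On $[v_0,1]$, the function $\kappa$ is bounded by its value without a floor. So $\tau_*=\log R+O(1)$, and the same holds for $\tau$ by (5).

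The Hilbert–Schmidt norm of the Green operator gives
$$w^2\le\sum_k\lambda_k^{-2}\le2\int_{-\infty}^1\gamma(v)^2m(v)\int_{-\infty}^vm(y)\,dy\,dv.$$
Since $m$ is Gaussian, the integrand in $v$ is $O(|v|^{-3})$. Thus $w$ is bounded independently of $R$, and (9) proves (i).

For (ii), (5) and (6) give $\tau=\tau_*=T_0+O(\sigma^2)$. By (4), $\lambda_1\ge b_0^2/(2\sigma^2)$, so
$$w^3\le\tau/\lambda_1^2=O(\sigma^4).$$
For the reverse bound, use the test functions $m^{-1/2}\sin\big(j\pi(v-v_r)/(1-v_r)\big)$, $j\le k$, on $[v_r,1]$, extended by zero. Since the reset is generic, the $\lambda_k$ are all the eigenvalues, and the min-max principle gives
$$\lambda_k=O(\sigma^2k^2+\sigma^{-2}).$$
Summing $\lambda_k^{-3}$ over $k\le\sigma^{-2}$ shows that $w^3$ is at least a constant times $\sigma^4$. Hence $w$ has exact order $\sigma^{4/3}$, which dominates the error $O(\sigma^2)$ in $\tau$. Now (9) proves (ii). ∎

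## 9 Conclusions and perspectives

For the neurons considered here, the inverse sought in [1] exists on the range of $F$ exactly when the mean time to spike is unbounded. Otherwise, even the stationary density of potentials is shared by a population of synchronous cohorts with bounded ages. The range $a<t$ of [2] then extends to $a<t+2\tau$ in the averaged sense of Proposition 3, and no further.

These statements concern exactly known densities of potentials. Neurons with ages near $2\tau$ may be very rare, and we have not bounded the sensitivity of the kernel $\Phi$ to measurement errors. We have also not found the best constants in (9).

Our proofs require a discrete spectrum and a constant input. It remains open whether a comparable limit holds for the time-dependent setting of [3] or for interconnected neurons.
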